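# Extinction And Spontaneous Recovery Of Cooperation In Independent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what becomes of conditioned behaviour once the additional reward that produced it is withdrawn. Two memoryless softmax Q-learners, with a common fixed exploration parameter $k$ and learning rates equal to inverse visit counts, play a symmetric prisoner's dilemma with payoffs $T>R>P>S$. If the discount factor is zero and $T+S\le R+P$, we prove that they converge almost surely to the logit equilibrium, for every $k>1$ and all initial values.

This boundary is sharp. Fix gains from defection with $P-S<T-R$, and suppose either that $T-R\le 2(P-S)$ or that $k$ is close to 1. If $R-P$ is large enough and the discount factor is zero or sufficiently small, then with positive probability both agents cooperate on a set of rounds of lower logarithmic density at least $1-\varepsilon$. A finite course of non-negative rewards to just one agent brings this probability arbitrarily close to 1. Cooperation then collapses and recovers infinitely often in the unmodified game. The collapses are unavoidable: for such learners in any finite game, and at any discount factor, we bound the lower limiting frequency of an action that is strictly dominated by another pure action.

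## 1 Introduction

An intervention in a multi-agent system is most valuable when its effect outlasts it. Cittern and Edalat [4] showed that an external agent can create a new Nash equilibrium for independent Q-learners by reinforcing selected outcomes. In their account, the new behaviour survives if the agents internalise the additional reward, so that their payoffs change permanently. If the reward is simply withdrawn, the behaviour is expected to decay. They support this with simulations of one game, but give no proof.

We study this question for their learning rule in the prisoner's dilemma, where decay seems least in doubt. Defection is strictly dominant, the agents cannot condition on past play, every action keeps a probability bounded away from zero, and the learning rates satisfy the usual convergence conditions. Borrowing two terms from the study of conditioning [11], we obtain the following results.

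1. **Extinction (Theorem 4.1).** If $T+S\le R+P$, two agents with the same exploration parameter and zero discount factor converge almost surely to the logit equilibrium, whatever their past.
2. **Spontaneous recovery (Theorem 4.2).** This fails on the other side of the boundary, however close to it. Under an explicit condition (C2), for large $R-P$ and a zero or small discount factor, temporarily rewarding one agent makes mutual cooperation return forever with high probability. It then occupies all but an arbitrarily small fraction of logarithmic time, which is the time scale on which these agents learn.
3. **Relapse (Theorem A.1).** Logarithmic time cannot be replaced by ordinary time. In any finite game played by such agents, if one action pays at least $d$ less than another against every profile, then the ratio of their counts almost surely has lower limit at most $k^{-d}$.

The recovery has a simple cause. When cooperation collapses, one agent defects first, against a partner who still cooperates. If $T-R>P-S$, it thereby overestimates what defection will gain once its partner follows, and both agents fall below their equilibrium rate of cooperation. As they climb back together their actions become positively correlated, so each credits its own cooperation with the benefit supplied by the other.

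Section 2 discusses earlier work and Section 3 sets out the model. Section 4 proves the two main theorems, Section 5 gives an example, and Section 6 lists open questions. The relapse theorem is in the Appendix.

## 2 Related Work

Payoff-based learning with logit choice was analysed by Leslie and Collins [9] and by Cominetti, Melo and Sorin [5]. With zero discount factor, the rule of [4] is the adjusted procedure of Bravo [3], who derived its mean dynamics. He proved almost sure convergence under a contraction condition, which here reads $2\max(R-S,T-P)\ln k<1$, and also gave examples of games in which convergence is lost. Theorem 4.1 needs no bound on $k$.

Douglas, Provost and Sundararajan [7] study sample-average learners in the prisoner's dilemma. They take the outcome counts as the state and identify the role of the covariance of the actions, and we use both ideas. They prove that agents who always explore end up preferring defection, provided that their choice probabilities converge. They also show, with a specially designed algorithm, that this proviso can fail. We show that it can fail for the textbook softmax rule, and find the exact range of gains from defection for which it always holds.

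Banchio and Mantegazza [1] discovered that correlated estimation errors can sustain cooperation, a mechanism they call spontaneous coupling. Their analysis of the prisoner's dilemma concerns the fluid limit of $\varepsilon$-greedy learning with a constant rate. Dolgopolov [6] and Xu and Zhao [12] identify stochastically stable states when the learning rate is constant and exploration vanishes. Goll, Heitzig and Barfuss [8] study a deterministic model of softmax learning with a constant rate, finding transient cooperation and, at high discount factors, oscillations. Our recovery theorem holds for the stochastic process itself, over an infinite horizon and at fixed exploration. It needs no discounting, and the equilibrium remains locally stable.

## 3 Framework

Agents $\alpha_1$ and $\alpha_2$ repeatedly play the game in Fig. 1. We write
$$g=T-R,\qquad l=P-S,\qquad b=R-P,\qquad s=g-l .$$
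Thus $g$ and $l$ are the gains from defecting against $C$ and against $D$. Against a partner who cooperates with probability $y$, the gain is $c(y)=l+sy$.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $R,R$ | $S,T$ |
| $D$ | $T,S$ | $P,P$ |

Figure 1: The prisoner's dilemma, with $T>R>P>S$.

### 3.1 Agents

Agent $\alpha_i$ holds a value $Q_i(a)$ and a count $n_i(a)$ for each action. In each round the agents choose independently, with probabilities proportional to $k^{Q_i(a)}$, where $k>1$. Having played $a$, the agent increases $n_i(a)$ by one and sets
$$Q_i(a)\leftarrow Q_i(a)+\frac{1}{n_i(a)}\Big(\text{reward}+\delta\max_{a'}Q_i(a')-Q_i(a)\Big),\tag{1}$$
where $0\le\delta<1$. The reward is the payoff in Fig. 1, plus anything paid by an external agent.

This is the rule of [4] with a single state. In their ordinal representation the state is likewise constant once reinforcement ends. We allow arbitrary initial values $Q_i^0(a)\in\mathbb R$ and integer counts $n_i^0(a)\ge0$, so any earlier finite course of reinforcement is covered.

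Suppose that rewards are bounded by $U$ in absolute value. Then $\max|Q_i|$ never exceeds the larger of its current value and $U/(1-\delta)$. Choice probabilities are therefore bounded below, and almost surely each action has lower frequency at least this bound. Since (1) averages its targets, we also have $\limsup\max|Q_i|\le U/(1-\delta)$ along any play that uses each action infinitely often.

We measure cooperation by its lower logarithmic density
$$\mathcal L=\liminf_{t\to\infty}\frac1{\ln t}\sum_{u\le t}\frac{\mathbf 1\{\text{the outcome of round }u\text{ is }(C,C)\}}{u}.$$
In all calculations we multiply rewards and values by $\ln k$, and so take $k=e$.

### 3.2 Mean Dynamics

Let $\sigma(\theta)=1/(1+e^{-\theta})$ and $\lambda=\sigma^{-1}$, and write $\bar y=1-y$. The logit response is $f(y)=\sigma(-c(y))$. A *logit equilibrium* [10] is a solution of $y_1=f(y_2)$, $y_2=f(y_1)$. Throughout, $j$ denotes the agent other than $i$.

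A distribution $z$ over the four outcomes is determined by the cooperation frequencies $y_1,y_2$ and the covariance
$$\Gamma=z(C,C)-y_1y_2=z(D,D)-\bar y_1\bar y_2 .$$
Let $\mathcal Z$ be the set of $z$ with $0<y_1,y_2<1$. Under $z$, the mean payoffs of the two actions are
$$\hat Q_i(C)=S+(b+l)(y_j+\Gamma/y_i),\qquad \hat Q_i(D)=P+(b+g)(y_j-\Gamma/\bar y_i).$$
Their difference, which is at most $T-S$ in absolute value, is
$$\theta_i=-c(y_j)+\Gamma\kappa_i,\qquad \kappa_i=\kappa(y_i),\qquad \kappa(y)=\frac{b+l}{y}+\frac{b+g}{\bar y}.\tag{2}$$

Let $z_t$ be the empirical distribution of rounds $1,\dots,t$, and let $W_i(a)$ be the total additional reward paid to $\alpha_i$ for $a$. By (1), with $\hat Q_i$ evaluated at $z_t$,
$$Q_i(a)-\hat Q_i(a)=\frac{n_i^0(a)\big(Q_i^0(a)-\hat Q_i(a)\big)+W_i(a)+\delta\sum\max Q_i}{n_i(a)},\tag{3}$$
where the sum runs over the rounds in which $\alpha_i$ played $a$.

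Define
$$x_i=\sigma(\theta_i),\qquad v_i=x_i-y_i,\qquad m_i=\lambda(y_i)+c(y_j),\qquad \rho_i=\theta_i-\lambda(y_i)=\Gamma\kappa_i-m_i .$$
Note that $v_i$ and $\rho_i$ have the same sign. The *mean dynamics* is $\dot z=F(z):=x_1\otimes x_2-z$, where $x_1\otimes x_2$ is the product distribution and time is $\tau=\ln t$. In coordinates,
$$\dot y_i=v_i,\qquad \dot\Gamma=v_1v_2-\Gamma.\tag{4}$$
We denote its flow by $\varphi_\tau$. Forward orbits have compact closure in $\mathcal Z$. By symmetry, the sign of $y_2-y_1$ is preserved.

The rest points are the logit equilibria, with $\Gamma=0$. At a symmetric one, $y_1=y_2=x^*$, the eigenvalues are $-1$ and $-1\pm f'(x^*)$.

Differentiating (2) gives
$$\dot\theta_i=-(\theta_i+c(x_j))+v_i\big(\kappa_iv_j+\Gamma\kappa'(y_i)\big),\qquad \theta_i+c(x_j)=\Gamma\kappa_i+sv_j.\tag{5}$$
Since $\dot v_i=x_i\bar x_i\dot\theta_i-v_i$, we obtain a rule for turning points:
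$$\text{if }v_i=0,\text{ then }\dot v_i\text{ has the sign of }-(\lambda(y_i)+c(x_j))=-(\Gamma\kappa_i+sv_j).\tag{6}$$

Finally, put $r_i(C)=x_i/y_i$ and $r_i(D)=\bar x_i/\bar y_i$. Let $e_i(a)$ be the expected payoff of $a$ against $x_j$, minus $\hat Q_i(a)$. Then
$$\frac{d}{d\tau}\hat Q_i(a)=r_i(a)e_i(a),\qquad e_i(D)-e_i(C)=\theta_i+c(x_j),\qquad e_i(D)=(b+g)(v_j+\Gamma/\bar y_i).\tag{7}$$

## 4 Convergence

### 4.1 From The Mean Dynamics To The Agents

Let $\beta_t=\max_i|Q_i(C)-Q_i(D)-\theta_i(z_t)|$. Then
$$z_{t+1}-z_t=\frac{F(z_t)+O(\beta_t)+\zeta_{t+1}}{t+1},\tag{8}$$
where the $\zeta_t$ are bounded martingale differences.

We use the following *limit set theorem* [2, Propositions 4.1 and 4.2, Theorem 5.7]. If a bounded process satisfies a recursion of the form (8), with $F$ Lipschitz and $\beta_t\to0$ almost surely, then its set of limit points is almost surely a compact invariant set of the flow of $F$. Our processes eventually lie in a fixed compact set on which $F$ is Lipschitz, and $F$ may be modified outside that set.

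Call a non-empty open set $\mathcal U\subset\mathcal Z$ a *trap with time $L$* if it is forward invariant, its closure $\overline{\mathcal U}$ is compact in $\mathcal Z$, and $\varphi_L(\overline{\mathcal U})\subset\mathcal U$.

**Lemma 4.1.** *Let $\mathcal U$ be a trap with time $L$, and suppose that $\frac1L\int_0^L\varphi_\tau(z)(C,C)\,d\tau>1-\varepsilon$ on $\overline{\mathcal U}$. There is $\omega>0$ with the following property. Suppose that a history of length $t_0$ has $z_{t_0}\in\mathcal U$, and that $\beta_t\le\omega$ for all $t\ge t_0$ on every continuation. Then $\mathcal L\ge1-\varepsilon$ with conditional probability $1-O(1/t_0)$.*

*Proof.* By Kolmogorov's inequality, with probability $1-O(\omega^{-2}t_0^{-1})$ all partial sums of $\sum_{t>t_0}\zeta_t/t$ have norm at most $\omega$. On this event, suppose $t_1\ge t_0$ and $z_{t_1}\in\mathcal U$. Gronwall's inequality keeps $z_t$ within $O(\omega+1/t_0)$ of $\varphi_{\ln(t/t_1)}(z_{t_1})$ until $t_2=\lceil e^Lt_1\rceil$.

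For small $\omega$ and large $t_0$, compactness gives $z_{t_2}\in\mathcal U$. It also shows that the average of $z_t(C,C)$ over this block, with weights $1/(t+1)$, exceeds $1-\varepsilon$. We repeat the argument from $t_2$. To conclude, note that the $t$-th summand in $\mathcal L$ equals $z_t(C,C)-z_{t-1}(C,C)+z_{t-1}(C,C)/t$. □

### 4.2 Extinction

Our criterion for extinction is
$$T+S\le R+P,\quad\text{that is,}\quad s\le0.\tag{C1}$$
Under (C1), $f$ is non-decreasing. It is also convex, because $f<1/2$. It therefore has a single fixed point $x^*$ in $[0,1]$, with $0\le f'(x^*)<1$. By monotonicity, every logit equilibrium is symmetric. Hence (4) has a single rest point $z^*$, which is asymptotically stable.

By symmetry we may assume $y_1\le y_2$. Then $m_1\le m_2$. The function $\kappa$ is non-increasing on $(0,1/2]$, and $\bar y\kappa(y)$ is decreasing on $(0,1)$. Since $c(y)=g+|s|\bar y$, we have $m_2\ge|s|\bar y_1$ when $y_2\ge1/2$. Consequently
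$$\bar y_1\big(\Gamma\kappa_1-|s|\bar y_2\big)\ge\bar y_2\rho_2\qquad\text{if }\Gamma\ge0\text{ and }y_2\ge\tfrac12 .\tag{9}$$

**Lemma 4.2.** *Under (C1), the set $\Omega=\{y_1\le y_2,\ \Gamma\ge0,\ v_1\le0\}$ is forward invariant.*

*Proof.* As $\Omega$ is closed, it suffices to show that an orbit starting on its boundary stays in it for a short time. When $\Gamma=0$, we have $v_2=f(y_1)-y_2\le f(y_2)-y_1=v_1$.

- Suppose $\Gamma=0$ and $v_1<0$. Then $\dot\Gamma=v_1v_2>0$.
- Suppose $\Gamma>0$ and $v_1=0$. By (6), it suffices to show $\Gamma\kappa_1>|s|v_2$. This is clear if $v_2\le0$. If $v_2>0$, then $\Gamma\kappa_2>m_2\ge m_1=\Gamma\kappa_1$, so $y_2>1/2$. Now (9) gives $\Gamma\kappa_1>|s|\bar y_2\ge|s|v_2$.
- Suppose $\Gamma=v_1=0$. If $v_2=0$, the orbit is at rest. If $s=0$, then $\Gamma$ and $y_1$ remain constant. Otherwise $v_2<0$ and $s<0$, so $\dot v_1<0$, $\dot\Gamma=0$ and $\ddot\Gamma=\dot v_1v_2>0$. □

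**Lemma 4.3.** *Under (C1), every orbit of (4) converges to $z^*$.*

*Proof.* Every limit set contains a minimal compact invariant set $\mathcal K$. As $z^*$ is asymptotically stable, it suffices to prove $\mathcal K=\{z^*\}$. Every forward orbit in $\mathcal K$ is dense in $\mathcal K$, so a continuous function that is monotone along such an orbit is constant on $\mathcal K$. We may assume $y_1\le y_2$ on $\mathcal K$.

If $\mathcal K$ meets $\Omega$, then $y_1$ is constant on $\mathcal K$ by Lemma 4.2. Then $\dot\Gamma=-\Gamma$, which forces $\Gamma=0$ on $\mathcal K$. In turn, $\dot y_2=f(y_1)-y_2$ forces $y_2=f(y_1)$. Thus $\mathcal K=\{z^*\}$.

Suppose instead that $\mathcal K$ misses $\Omega$, and let $z^+$ maximise $y_1$ on $\mathcal K$. At $z^+$ we have $v_1=0$, hence $\Gamma<0$ and $y_1<f(y_2)\le\sigma(-g)$. It follows that
$$m_1\le|s|\bar y_2\quad\text{throughout }\mathcal K.\tag{10}$$
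On the plane $y_1=y_2$ we have $\dot\Gamma\ge-\Gamma$, so a compact invariant subset of that plane has $\Gamma\ge0$. Therefore $y_1<y_2$ on $\mathcal K$.

We next observe that
$$\theta_1\ge-l\ \text{ and }\ \Gamma\le0\quad\Longrightarrow\quad x_2\le x_1.\tag{11}$$
Indeed, the hypotheses give $|\Gamma|(b+l)/y_1\le|\Gamma|\kappa_1\le|s|y_2$, and so
$$\theta_1-\theta_2\ge(y_2-y_1)\Big(|s|-\frac{|\Gamma|(b+l)}{y_1y_2}\Big)\ge0 .$$

At $z^+$ we have $\dot v_1\le0$, so (6) gives $\theta_1=\lambda(y_1)\ge-c(x_2)\ge-l$. We claim that the inequalities $\theta_1\ge-l$ and $y_1\ge\sigma(-l)$ persist along its orbit. The second holds as long as the first does. Suppose then that $\theta_1=-l$ and $y_1\ge\sigma(-l)$. We have $\Gamma\kappa_1=-|s|y_2\le0$, and (11) gives $x_2\le x_1\le y_1<y_2$. Hence $e_1(D)<0$ and $r_1(D)\ge r_1(C)$. By (7),
$$\dot\theta_1=r_1(C)\,|s|\,x_2-\big(r_1(D)-r_1(C)\big)e_1(D).$$
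This is positive unless $s=0$ and $v_1=0$. In that case $\Gamma=0$, and the point would lie in $\Omega$. The claim follows, so $\theta_1\ge-l$ on $\mathcal K$.

Now consider $\frac{d}{d\tau}\ln(y_2/y_1)=x_2/y_2-x_1/y_1$ on $\mathcal K$. If $\Gamma\le0$, it is negative by (11). If $\Gamma>0$, then $v_1>0$, and there are three cases.

- If $v_2\le0$, it is clearly negative.
- If $y_2\le1/2$, then $\kappa_1\ge\kappa_2$, so $x_1\ge x_2$ and it is again negative.
- Otherwise, (9) and (10) give $\bar y_1\rho_1\ge\bar y_2\rho_2>0$. By concavity, $\bar y_1(1-e^{-\rho_1})\ge\bar y_2(1-e^{-\rho_2})$. Since $y_i/x_i=1-\bar y_i(1-e^{-\rho_i})$, the derivative is non-positive.

Thus $y_2/y_1$ is constant on $\mathcal K$. But it decreases strictly at $z^+$, a contradiction. □

**Theorem 4.1.** *Suppose that (C1) holds, $\delta=0$ and no additional reward is paid. For every $k>1$ and all initial values and counts, both probabilities of cooperation converge almost surely to the unique logit equilibrium $x^*\le1/(1+k^{T-R})$.*

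*Proof.* Almost surely $z_t$ eventually lies in a fixed compact subset of $\mathcal Z$, and $\beta_t\to0$ by (3). Its limit set is therefore compact and invariant. By Lemma 4.3 and asymptotic stability, $z^*$ attracts compact sets uniformly, so the limit set is $\{z^*\}$. Finally, $x^*\le f(1)$. □

### 4.3 Spontaneous Recovery

Our criterion for recovery is
$$l<g\qquad\text{and}\qquad k^{g-l}\le k^{l}+2.\tag{C2}$$
It holds for every $k>1$ if $l<g\le2l$. It holds for any $g>l$ if $k^{g-l}\le3$.

We fix $g$ and $l$ and take $b$ large. Unless stated otherwise, constants depend only on $g$ and $l$. We write $X\gtrsim Y$ if $X$ is at least a positive constant times $Y$. Let $p=f(1)=\sigma(-g)$.

**Lemma 4.4.** *Under (C2), $f$ is a decreasing contraction of $[0,1]$, and its fixed point satisfies $p<x^*<f(0)<1/2$. There is $q_1\in(p,x^*)$ such that*
$$G(y):=y\big(\lambda(y)+c(p)\big)+sp\bar p>0\qquad\text{for }q_1\le y<1 .$$

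*Proof.* We have $|f'|\le sf(0)\le\ln(2+e^l)/(1+e^l)<1$, which gives the first statement. Condition (C2) also says that $1+e^g\le(1+e^l)^2$, so $p\ge f(0)^2>(x^*)^2$. As $\lambda(x^*)=-c(x^*)$,
$$G(x^*)=s\big(p-(x^*)^2+p(x^*-p)\big)>0 .$$
For $y\ge x^*$ we have $G'(y)=\lambda(y)+c(p)+1/\bar y\ge1-sx^*>0$. Continuity provides $q_1$. □

Fix $q_2\in(q_1,x^*)$ and $q_3\in(f(0),1/2)$. We will follow orbits back and forth between the sets
$$\begin{aligned}\Sigma&=\{\Gamma=0,\ \ y_1\ge p/2,\ \ y_2\le q_2,\ \ y_2-y_1\ge b^{-2/3}\},\\ \Xi&=\{\Gamma\ge0,\ \ v_2\le0,\ \ p\le y_1\le p+b^{-1/2},\ \ \sigma(S-T)\le\bar y_2\le b^{-2}\}.\end{aligned}$$
In $\Sigma$, both agents have cooperated less than in equilibrium. In $\Xi$, agent $\alpha_1$ has been exploiting $\alpha_2$. Let $\Sigma^\circ$ be the interior of $\Sigma$ within the plane $\Gamma=0$.

**Lemma 4.5.** *Under (C2) and for large $b$, every orbit starting in $\Sigma$ reaches $\Xi$ at a time between $b/3$ and $2b$. Until then, $x_1x_2\ge1-1/b$ outside a set of times of length $O(\ln b)$.*

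*Proof.* Start at $\tau=0$. Put $t=e^\tau$, $N_i=t\bar y_i$ and $N=t\,z(D,D)$. Then $dN_i/dt=\bar x_i$, $dN/dt=\bar x_1\bar x_2$, and
$$\theta_i=-g+(b+g)\frac{N}{N_i}-(b+l)\frac{N_j-N}{t-N_i}.\tag{12}$$
Initially $N_i=a_i$ and $N=a_1a_2$, where $1/2<a_2<a_1\le1-p/2$ and $a_1-a_2\ge b^{-2/3}$.

*Step 1: both agents cooperate.* Let $\tau_0=(x^*-q_2)/2$. For $\tau\le\tau_0$ we have $y_i\le q_2+\tau_0<x^*$. As long as $\Gamma\ge0$, this gives $v_i\ge f(y_j)-y_i\gtrsim1$. By (4), $\Gamma\gtrsim\tau$ on $[0,\tau_0]$. Since $\bar x_i\le e^{-\theta_i}\le e^{g-4b\Gamma}$, there is a constant $K$ with $N_i\le a_i+K/b$ at $\tau_0$.

While both $N_i\le a_i+2K/b$, we have $N=a_1a_2+O(1/b)$, and (12) gives
$$\theta_i=ba_j\frac{t-1}{t-a_i}+O(1).$$
Thus $\theta_i\gtrsim b$ for $\tau\ge\tau_0$, and $\theta_i=ba_j+O(1)$ for $t\ge b$. Between $t=e^{\tau_0}$ and $t_1=b^{-2}e^{ba_2}$, each $N_i$ therefore grows by $O(b^{-2})$. Hence the assumed bounds hold up to $t_1$, and both $\bar x_i$ are exponentially small in $b$ on this interval.

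*Step 2: $\alpha_1$ revises its estimate first.* After $t_1$, continue while $N_1\le b^3$ and $N_2\le a_2+3K/b$. Since $N$ grows no faster than $N_2$, (12) gives
$$\theta_1\le ba_2+O(1),\qquad \theta_2=ba_1+O(1).$$
By the first bound, this stage ends at some $t_2=O(b^3e^{ba_2})$. By the second, $N_2$ grows during it by $O(b^3e^{-b^{1/3}})$. So it ends with $N_1=b^3$ and $N_2\le1$. At that time $\Gamma=\bar y_2(N/N_2-\bar y_1)>0$.

*Step 3: $\alpha_1$ exploits $\alpha_2$.* After $t_2$, continue while $N_2\le N_1/b^2$ and $y_1\ge p+b^{-1/2}$. By (12), $\theta_1=-g+O(1/b)$, so $x_1=p+O(1/b)$. Thus $v_1<0$, and the stage lasts $O(\ln b)$ in $\tau$.

Suppose that $N_2=N_1/b^2$ at some time in this stage. Then $N_2\ge b$ and $N\ge(\bar p-O(1/b))(N_2-1)$. By (12),
$$\theta_2\ge b(y_1-p)-O(1)\ge\sqrt b-O(1).$$
Hence $\bar x_2<\bar x_1/b^2$, and equality cannot be reached from below. The stage therefore ends at a time $t_3$ with $y_1=p+b^{-1/2}$ and $\bar y_2\le b^{-2}$.

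*Step 4: the remaining conditions of $\Xi$.* The bound $\bar y_2\ge\sigma(S-T)$ holds because $\bar x_2$ always satisfies it. At a first zero of $\Gamma$ in $[t_2,t_3]$, the contraction property would give $v_2<v_1<0$ and so $\dot\Gamma>0$, which is impossible. Thus $\Gamma(t_3)>0$.

Suppose that $v_2(t_3)>0$. By (6), $v_2$ can cross zero only downwards while $y_2>f(0)$. So $v_2>0$ on all of $[t_2,t_3]$, and
$$\bar x_2(t_3)<\bar y_2(t_3)\le\bar y_2(t_2)\le1/t_1=b^2e^{-ba_2}.$$
But (12) with $N\le N_2$ gives $\theta_2(t_3)\le bp+O(\sqrt b)$. As $p<1/2<a_2$, this is a contradiction.

The timing statements follow because $\ln t_1$ and $\ln t_3$ both equal $ba_2+O(\ln b)$. □

**Lemma 4.6.** *Under (C2) and for large $b$, every orbit starting in $\Xi$ reaches $\Sigma^\circ$ within time $O(b/\ln b)$.*

*Proof.* Rescale by setting
$$\gamma=b\Gamma,\qquad \pi(y)=\frac b{\kappa(y)}=\frac{y\bar y}{1+c(y)/b},\qquad h_i=\pi(y_i)\,m_i .$$
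The $h_i$ are bounded, and
$$\rho_i=\frac{\gamma-h_i}{\pi(y_i)},\qquad \dot\gamma=bv_1v_2-\gamma.\tag{13}$$
Let $I$ be the maximal initial time interval on which $v_2\le0$. By (6), it lasts at least as long as $y_2>f(0)$.

*Step 1: bounds on $I$.* We first show that
$$\Gamma<0\ \Longrightarrow\ v_1\ge0\qquad\text{on }I.\tag{14}$$
If not, take a maximal subinterval on which $\Gamma<0$ and $v_1<0$. There $e^\tau\Gamma$ is non-decreasing, so $\Gamma<0$ at its left endpoint. That endpoint is then not the initial time, so $v_1=0$ there. Now (6) gives $\dot v_1>0$, a contradiction.

By (2) and (14), $v_1\ge0$ whenever $y_1<f(y_2)$. Hence $y_1\ge p$ on $I$. Also $\gamma\ge\min(0,h_1)\ge-O(1)$.

Let $H=\max(\gamma,h_1,0)$, which is $O(b^{-1/2})$ on $\Xi$. It is non-increasing on $I$ while $y_1\le q_3$:

- If $H=\gamma>0$, then $v_1\ge0$ and $\dot\gamma<0$.
- If $H=h_1>0$, then $v_1\le0$ and $m_1>0$. Both $\pi(y_1)$ and $m_1$ then have non-positive derivatives, so $\dot h_1\le0$.

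It follows that, throughout $I$,
$$\gamma\le O(b^{-1/2}),\qquad p\le y_1\le f(y_2)+O(b^{-1/2})<q_3.\tag{15}$$

*Step 2: $\bar y_2$ reaches $b^{-1/4}$.* In this step we drop the index $2$ from $r$, $e$ and $\hat Q$. Let $\psi=1-e^{\rho_2}=1-r(C)/r(D)$, which lies in $[0,1)$. By (7), $\dot\rho_2=r(C)(e(C)-1)-r(D)(e(D)-1)$, and hence
$$\dot\psi=r(C)\big(\theta_2+c(x_1)-\psi+\psi\,e(C)\big).$$
Put $\Lambda=\ln(\psi+1/b)+\ln\bar y_2-\hat Q(C)$. Since $e(C)=O(b)$ and $x_2\le r(C)\le\min(1,2x_2)$,
$$\dot\Lambda=\frac{r(C)\theta_2+O(1)}{\psi+1/b}+r(D)-1 .$$

Suppose $\bar y_2\le b^{-1/4}$. If $\theta_2\ge\frac18\ln b$, the first term is $\gtrsim\ln b$. Otherwise $r(D)\ge b^{1/8}/2$, $\psi\ge1/2$ and $r(C)\theta_2\ge-1$. In both cases $\dot\Lambda\gtrsim\ln b$. The values of $\Lambda$ lie in an interval of length $O(b)$, so this step takes time $O(b/\ln b)$.

*Step 3: $y_2$ falls below equilibrium while $y_1$ barely moves.* At the end of Step 2, (15) gives $y_1=p+O(b^{-1/4})$ and $\gamma-h_1\le O(b^{-1/4})$.

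For $y_1=p$ and $q_1\le y_2\le1/2$, we have $h_2-h_1=\bar y_2G(y_2)+O(1/b)$. By Lemma 4.4 there is a constant $\nu>0$ such that $h_2-h_1\ge2\nu$ whenever $p\le y_1\le p+\nu$ and $q_1\le y_2\le1/2$.

Continue until the first time that
$$y_2=q_1,\qquad\text{or}\qquad y_1=p+\nu,\qquad\text{or}\qquad\gamma-h_1=b^{-1/5}.$$
Until then $-v_2\gtrsim1$. For $y_2\ge1/2$ this holds because (15) gives $\theta_2\le-l+O(b^{-1/4})$, so that $x_2\le q_3$. For $y_2\le1/2$ it holds because $\gamma-h_2\le-\nu$. We therefore remain in $I$, and the step takes time $O(1)$.

By (13), $v_1\le O(b^{-1/5})$ throughout, which excludes the second stopping condition. At the third we would have $v_1\gtrsim b^{-1/5}$, so $-\dot\gamma\gtrsim b^{4/5}$ while $\dot h_1=O(1)$. That level thus cannot be reached from below, and the step ends with $y_2=q_1$.

*Step 4: $y_2$ turns before it gets too close to $y_1$.* On the rest of $I$ we have $p\le y_1<y_2\le q_1$, so $m_2\le\lambda(q_1)+c(q_1)<0$. With (14), this gives
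$$h_1\le\gamma\le h_2,\qquad -h_2\gtrsim1 .$$
Let $\Delta=h_2-h_1$, which is initially at least $2\nu$. By (13), $\Delta$ is within constant factors of $v_1+|v_2|$. Hence $\dot\Delta=O(\Delta)$, and
$$\dot\gamma\ge|h_2|-O(b\Delta^2).$$

Since $\gamma$ is bounded, there is a constant $L_1$ such that every subinterval of length $L_1$ contains a time at which $\Delta\gtrsim b^{-1/2}$. Together with $\dot\Delta=O(\Delta)$ and the initial bound, this gives $\Delta\gtrsim b^{-1/2}$ throughout the step.

It follows that $y_2-y_1$ decreases at a rate $\gtrsim b^{-1/2}$, so $I$ ends within a further time $O(\sqrt b)$. By symmetry $\Delta=O(y_2-y_1)$. At the end of $I$ we thus have
$$v_2=0\le v_1,\qquad -O(1/b)\le\Gamma<0,\qquad y_2-y_1\gtrsim b^{-1/2}.$$

*Step 5: both frequencies rise.* Reset the clock to $\tau=0$, and continue while $v_1,v_2\ge0$, $\Gamma\le0$ and $y_2\le q_2$. Then $\Gamma$ is non-decreasing, so $\gamma=O(1)$ and $\theta_i=\lambda(y_i)+O(v_i)$. Also $x_j\le f(y_i)$. By (5),
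$$\dot\theta_i\ge\lambda\big(f(f(y_i))\big)-\lambda(y_i)-O(v_i).$$
As $f$ is a contraction, $f(f(y))-y\gtrsim1$ on $[p,q_2]$. Hence $\dot v_i\ge\nu'-O(v_i)$ for a constant $\nu'>0$.

Both $v_i$ therefore become positive, with $v_i\gtrsim\tau$ for $\tau\le1$. Then $\dot\Gamma\gtrsim\tau^2$, and $\Gamma$ reaches zero within time $O(b^{-1/3})$, before $y_2$ can reach $q_2$. Since $\gamma=O(1)$, we have $v_2-v_1=O(y_2-y_1)$ meanwhile. At the end, $y_1\ge p$ and $y_2-y_1\gtrsim b^{-1/2}$, so the orbit is in $\Sigma^\circ$. □

**Lemma 4.7.** *Under (C2), for every $\varepsilon>0$ and all sufficiently large $b$, the set $\mathcal U=\{\varphi_\tau(z):z\in\Sigma^\circ,\ \tau>0\}$ satisfies the hypotheses of Lemma 4.1. Every orbit starting in $\Xi$ enters $\mathcal U$.*

*Proof.* The set is forward invariant. It is open because $\dot\Gamma>0$ on $\Sigma$. By Lemmas 4.5 and 4.6, each orbit from $\Sigma$ is in $\Sigma^\circ$ again at some time between $b/3$ and $3b$. So $\overline{\mathcal U}$ lies in the compact set $\{\varphi_\tau(z):z\in\Sigma,\ 0\le\tau\le3b\}$, which $\varphi_L$ maps into $\mathcal U$ for every $L>3b$.

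The average of $x_1x_2$ over each circuit is $1-O(1/\ln b)$. Over an interval of length $L$, the averages of $x_1x_2$ and $z(C,C)$ differ by at most $1/L$, since $\dot z(C,C)=x_1x_2-z(C,C)$. We take $b$, and then $L$, large. The last statement follows from Lemma 4.6. □

**Theorem 4.2.** *Fix $k>1$ and gains $g,l>0$ satisfying (C2), and let $\varepsilon>0$. For every prisoner's dilemma with these gains and with $R-P$ sufficiently large, there is $\delta_0>0$ such that the following hold for all $\delta\in[0,\delta_0]$ and all initial values and counts.*

1. *With no additional reward, $\mathcal L\ge1-\varepsilon$ with positive probability.*
2. *Let $\varepsilon'>0$. An external agent who knows the game and the learners' parameters, and observes play, can ensure that $\mathcal L\ge1-\varepsilon$ with probability at least $1-\varepsilon'$. It does so by paying bounded non-negative rewards to $\alpha_2$ alone, and pays nothing after a deterministic round.*

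*Proof.* Take $\mathcal U$ from Lemma 4.7 and $\omega$ from Lemma 4.1. Constants may now depend on the whole game. Let $U$ bound the payoffs in absolute value, and assume $\delta\le1/2$.

(1) Choose an infinite sequence of outcomes whose empirical distributions converge to a point of $\mathcal U$. Every initial segment has positive probability. After a long enough segment, $z_{t_0}\in\mathcal U$, and on every continuation $\max|Q_i|\le3U$. By (3), after a possibly longer segment every continuation has $\beta_t\le\omega/2+6U\delta$. Lemma 4.1 applies if $\delta\le\omega/(12U)$.

(2) We first design the payments for the mean dynamics. Suppose that $\alpha_2$ receives $w_a(\tau)$ for each play of $a$ at time $\tau$. The offsets $E_a=W_2(a)/n_2(a)$ then obey
$$\dot E_a=r_2(a)(w_a-E_a),\qquad\text{where now }x_2=\sigma(\theta_2+E_C-E_D).$$
Any continuous, piecewise $C^1$ path of offsets that starts at zero and satisfies $\dot E_a\ge-r_2(a)E_a$ is therefore produced by non-negative payments. In particular, $E_C-E_D$ can be any $C^1$ function starting at zero, because such a function is a difference of two non-decreasing ones.

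From any starting point in $\mathcal Z$, use three stages.

- Move $x_2$ smoothly to $1-b^{-2}$ and hold it there. By (4), $z$ converges to the point with $y_2=1-b^{-2}$, $y_1=f(y_2)$ and $\Gamma=0$. This point lies in $\Xi$, so all orbits of the unpaid dynamics that start near it enter $\mathcal U$.
- Once $z$ is close to that point, return $E_C-E_D$ to zero so quickly that $z$ stays close. This is possible because $z$ moves at bounded speed.
- Let $E_C=E_D$ decay exponentially at rate $\sigma(S-T)\le r_2(a)$. Meanwhile $z$ follows the unpaid dynamics. Stop when $z\in\mathcal U$ and both offsets are below $\omega/8$.

The final conditions are open, so the same schedule $w_C,w_D$ works from nearby starting points. Finitely many schedules thus cover the compact set
$$\mathcal Z_0=\{z:\ y_i,\bar y_i\ge\tfrac12\sigma(-6U)\text{ for }i=1,2\}.$$
Their durations are bounded, and their payments are bounded by some $U'$. Neither bound depends on $\delta$, $\varepsilon'$ or the initial values.

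The external agent waits until round $t_0$. By Section 3.1, with probability tending to 1 as $t_0\to\infty$, we have $z_{t_0}\in\mathcal Z_0$, and all values and all averages of $\max Q_i$ in (3) are at most $3U$ in absolute value. It then runs a schedule suited to $z_{t_0}$, with $\tau=\ln(t/t_0)$.

From then on, the terms of (3) other than $W_2(a)$ change each agent's log-odds by at most $6(U+U')\delta+O(1/t_0)$. The variables $(z_t,W_2(C)/t,W_2(D)/t)$ satisfy a recursion of the form (8) for the controlled dynamics. Kolmogorov's and Gronwall's inequalities, applied over the bounded duration of the schedule, give the following. If $\delta_0$ is small enough, then with probability tending to 1 the schedule ends with $z_t\in\mathcal U$ and both offsets below $\omega/8$.

After that the offsets can only decrease. For small $\delta_0$ and large $t_0$, we therefore have $\beta_t\le\omega$ on every continuation, and Lemma 4.1 completes the proof. □

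**Corollary 4.1.** *Fix $g,l>0$, let $\delta=0$, and suppose that no additional reward is paid. The choice probabilities converge almost surely for every $R-P>0$ and every $k>1$ if and only if $g\le l$.*

*Proof.* If $g\le l$, apply Theorem 4.1. If $g>l$, choose $k$ with $k^{g-l}\le3$ and apply Theorem 4.2 with $\varepsilon=1/4$. With positive probability, $\limsup z_t(C,C)\ge3/4$. By Theorem A.1, however, $\liminf z_t(C,C)<1/2$ almost surely. Convergence of the choice probabilities would almost surely imply convergence of $z_t$, so it fails with positive probability. □

## 5 Example

Consider the two families
$$(T,R,P,S)=(b+4,\ b+3,\ 3,\ 1)\qquad\text{and}\qquad(T,R,P,S)=(b+4,\ b+2,\ 2,\ 1),$$
with $\delta=0$ and $k=99$. The games rank their outcomes identically, so they have the same ordinal state in the sense of [4]. In both, each agent cooperates with probability at most 1% in logit equilibrium.

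The first family satisfies (C1). After any finite course of reinforcement, the agents almost surely return to this equilibrium.

The second family satisfies (C2). For large $b$, temporarily reinforcing one agent gives $\mathcal L\ge0.99$ with probability at least $0.99$. On this event, each agent's running frequency of cooperation has upper limit at least 99% and, by Theorem A.1, lower limit at most 1%. The alternation is very slow: by Lemma 4.5, each circuit of the mean dynamics multiplies the number of rounds by at least $k^{b/3}$.

## 6 Conclusion

Whether conditioned cooperation dies out depends on more than the dominance of defection. For two identical softmax learners with inverse-count learning rates and zero discount factor, $T+S\le R+P$ guarantees extinction, and no weaker condition on the gains from defection alone does so. Under (C2), with a large benefit from cooperation, a temporary reward to one agent can change the behaviour of both forever, without any change in how they appraise outcomes.

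Several questions remain. We have not estimated how large $R-P$ must be, or shown that the trap contains a unique periodic orbit. Our high-probability result uses a purpose-built schedule, and after the multiplicative rule of [4] we obtain only positive probability. For large discount factors, we prove only the relapse bound below.

## Appendices

### A Relapse For n Agents

Consider any finite game with payoff functions $u_i$. Each agent uses (1), with its own $k_i>1$ and $\delta_i\in[0,1)$ and with arbitrary initial values and counts. No additional reward is paid.

**Theorem A.1.** *Let $a$ and $a'$ be actions of $\alpha_i$ with $u_i(a,\cdot)\le u_i(a',\cdot)-d$ against every profile of the other agents. Then, almost surely,*
$$\liminf_{t\to\infty}\frac{n_i(a)}{n_i(a')}\le k_i^{-d}.$$

*Proof.* Let $x_i(a)$ and $y_i(a)$ be the choice probabilities and empirical frequencies. As in Section 3.1, the values are bounded, and almost surely the frequencies eventually exceed a fixed positive constant. We then have
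$$\frac1{n_i(a)+1}=\frac1{(t+1)\,y_i(a)}+O(t^{-2}).$$
By the limit set theorem, the limit points of $(Q,y)$ almost surely form a compact invariant set of
$$\dot Q_i(a)=r_i(a)\big(u_i(a,x_{-i})+\delta_i\max Q_i-Q_i(a)\big),\qquad \dot y_i(a)=x_i(a)-y_i(a),$$
where $r_i(a)=x_i(a)/y_i(a)$. For $\delta_i=0$ this is the system of [3].

Let $\mu=\ln\big(y_i(a)/y_i(a')\big)$. Its lower limit along the process is its minimum on this set. Along orbits, $\dot\mu=r_i(a)-r_i(a')$ is continuously differentiable. At a minimiser we therefore have $\dot\mu=0$ and $\ddot\mu\ge0$.

The equality says that $r_i(a)=r_i(a')=:r$, and so $(Q_i(a)-Q_i(a'))\ln k_i=\mu$. The discount terms then cancel, leaving
$$0\le\ddot\mu=r\big(\dot Q_i(a)-\dot Q_i(a')\big)\ln k_i=r^2\Big(\big(u_i(a,x_{-i})-u_i(a',x_{-i})\big)\ln k_i-\mu\Big).$$
Hence $\mu\le-d\ln k_i$ at the minimiser. □
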